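# Optimal Classifiers of Averaged Feasible Decisions Are Interior Point Barriers for Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babier, Chan, Diamant, and Mahmood proposed using a feasibility classifier as the barrier of an interior point method. We show that, for convex feasible sets in $\mathbb R^n$, a change of training data gives this proposal the classical complexity guarantee. The classifier is trained to distinguish averages of $k$ independent feasible decisions from uniform noise, and we study the exact optimizer of the expected cross entropy. Suppose that the decisions have a log-concave density and $k\ge C\sqrt n\log^3(2n)$. Then the negative logit is self-concordant, and its Hessian divided by $k$ is within one percent of the Hessian of the Cramér transform at every interior point. For uniformly distributed decisions, Newton's method on the logit reaches relative accuracy $\epsilon$ in $O(\sqrt n\log(n/\epsilon))$ feasible steps from the classifier's maximizer. Over log-concave densities, the order $\sqrt n$ is necessary for the Hessian approximation.

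## 1. Introduction

In many decision-making problems, the feasible set depends on a context and is known only through past decisions. Babier et al. (2018) address this setting by training a classifier to recognize feasible decisions and then using it in the way that an interior point method (IPM) uses a barrier. Their optimality guarantee applies to a global minimizer of the resulting barrier problem. They do not require self-concordance, the property that makes such a minimizer easy to find.

This leaves a basic question: can cross-entropy training produce a barrier that supports the complexity theory of IPMs? With feasible and infeasible decisions as the two classes, it cannot. When the data cover the feasible set, the optimal classifier equals one throughout that set (Babier et al. 2018, Lemma 1), so it has no curvature there.

We obtain a positive answer for convex feasible sets by changing the two classes. A positive example is the average of $k$ feasible decisions for one context. A negative example is a uniform point from a bounding polyhedron. For the classifier that optimizes the expected loss, we prove the following.

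- **The classifier recovers a barrier geometry.** If feasible decisions are log-concave and $k\ge C\sqrt n\log^3(2n)$, the negative logit is self-concordant. After division by $k$, its Hessian approximates that of the Cramér transform at every interior point, however close to the boundary.
- **The classical iteration bound holds.** If feasible decisions are uniform, path-following on this function takes $O(\sqrt n\log(n/\epsilon))$ Newton steps. This is the order guaranteed by the universal barrier.
- **The square root is necessary.** For some log-concave densities, the Hessian approximation fails whenever $k$ is below a small multiple of $\sqrt n$.

The first statement is a local limit theorem in which the number of summands can be far smaller than the dimension.

Section 2 defines the learning problem. Sections 3, 4, and 5 present the three results, and Section 6 discusses their limits. All proofs are in the Electronic Companion.

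### 1.1. Relationship to Prior Work

**Interior Point Methods.** Nesterov and Nemirovskii (1994) constructed an $O(n)$-self-concordant barrier for every convex body. Bubeck and Eldan (2019) showed that the Cramér transform of the uniform distribution, called the entropic barrier, is another. Chewi (2023) sharpened its parameter to $n$, and Pafis (2026) treats $s$-concave measures. We show that the geometry of this barrier also arises as the solution of a classification problem.

**Local Cramér Theorems.** The closest results are those of Grunewald et al. (2009) and Menz and Otto (2013). For classes of one-dimensional distributions, they compare the second derivative of the log-density of an average with that of the Cramér transform. In growing dimension, the saddlepoint approximation of Katsevich (2025) works in the regime $k\gg n^2$. A condition of the same form appears in the marginal Laplace approximation of Spokoiny (2023). Those results approximate the density itself. We approximate its logarithmic Hessian, assuming log-concavity but no smoothness. We know of no earlier uniform approximation of this kind with $k\ll n$.

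**Entropy and Fisher Information.** We use the variational formula for marginals of Ball et al. (2003); see Ball and Nguyen (2012) for related high-dimensional results. We also use Stein kernels obtained from a spectral gap, as in Courtade et al. (2019), and the spectral gap bound of Klartag (2023). Our initial estimate adapts the observation of Bobkov et al. (2014) that a convolution of three densities of bounded variation has finite Fisher information. The new ingredients are a stability estimate for conditional covariances and a recursion that repeatedly cancels the error of a Stein kernel.

**Learning by Classification.** Classifying data against noise is due to Gutmann and Hyvärinen (2010). Training on convex combinations of examples is familiar from mixup (Zhang et al. 2018).

## 2. Problem Definition

For a symmetric matrix $M$, we write $M[h]=h^\top Mh$, and $\preceq$ denotes the semidefinite order. Given a context $u\in\mathcal U$ and a cost vector $c\neq0$, we consider

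$$\mathbf{OP}(u):\qquad \min_x\ \{c^\top x\mid x\in\mathcal X(u)\}.$$

Let $x^*(u)$ be an optimal solution. As in Babier et al. (2018), a known bounded polyhedron $\mathcal P\subset\mathbb R^n$ contains every $\mathcal X(u)$ in its interior.

**Assumption 1 (Convexity).** *Each $\mathcal X(u)$ is compact and convex with non-empty interior. Feasible decisions for context $u$ have a log-concave density $p_u$ whose support is $\mathcal X(u)$.*

Draw a context $u$. Let $\bar x$ be the average of $k$ independent draws from $p_u$, and let $\rho_u$ be its density. Let $x'$ be uniform on $\mathcal P$. The training problem is

$$\max_{B}\ \mathbb E\log B(\bar x,u)+\mathbb E\log\big(1-B(x',u)\big),$$

over measurable $B$ with values in $[0,1]$. Pointwise maximization shows that the solution is, up to null sets,

$$B^*(x,u)=\frac{\rho_u(x)}{\rho_u(x)+1/\mathrm{vol}(\mathcal P)}.$$

We use this version for every $u$ and define the *learned barrier*

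$$\Phi_u(x)=-\frac1k\log\frac{B^*(x,u)}{1-B^*(x,u)}=-\frac1k\log\rho_u(x)+\text{constant}.$$

Our benchmark is the Cramér transform

$$\Lambda_u^*(x)=\sup_\theta\Big\{\theta^\top x-\log\int e^{\theta^\top y}p_u(y)\,dy\Big\}.$$

Its Hessian at $x$ is the inverse covariance of the exponential tilt of $p_u$ that has mean $x$.

A convex function $f$ is *self-concordant* if $|\nabla^3f[h,h,h]|\le2(\nabla^2f[h])^{3/2}$. It is a *barrier with parameter $\vartheta$* if it also diverges at the boundary of its domain and satisfies $\nabla f\nabla f^\top\preceq\vartheta\nabla^2f$. The function $\Lambda^*_u$ is self-concordant by Bubeck and Eldan (2019), whose proof of this property uses only log-concavity.

## 3. Learning a Barrier Using Classification

For uniform decisions and $k=1$, the learned barrier is constant on the feasible set. For $k=2$, it has a kink even when the feasible set is an interval. Our main result shows that roughly $\sqrt n$ summands remove all such defects.

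**Theorem 1.** *For every $\gamma\in(0,1)$ there is a constant $C(\gamma)$ with the following property. Suppose that Assumption 1 holds and $k\ge C(\gamma)\sqrt n\log^3(2n)$. Then each $\Phi_u$ is $C^3$ on $\operatorname{int}\mathcal X(u)$ and diverges at the boundary. For every interior point $x$ and every $h\in\mathbb R^n$,*

$$(1-\gamma)\nabla^2\Lambda_u^*(x)\preceq\nabla^2\Phi_u(x)\preceq(1+\gamma)\nabla^2\Lambda_u^*(x),\tag{1}$$

$$\big|\nabla^3(k\Phi_u)(x)[h,h,h]\big|\le\gamma\,\big(\nabla^2(k\Phi_u)(x)[h]\big)^{3/2}.\tag{2}$$

*In particular, the negative logit $k\Phi_u$ is self-concordant.*

The threshold on $k$ does not depend on the number of constraints, the conditioning of the feasible set, or the distance from $x$ to the boundary.

For intuition, condition the $k$ decisions on their sum. The Hessian in direction $h$ measures the least cost of moving the sum by $h$ while keeping each decision feasible. One group of decisions can carry out most of this movement, but it leaves a random residual. A second group removes most of that residual, and so on. This works if revealing one group barely changes the covariance of the others. We show that revealing $b$ decisions changes it by about $\sqrt{nb}/k$, up to a logarithmic factor, which explains the threshold.

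## 4. Interior Point Methods with the Learned Barrier

Fix a context $u$. Let $\Delta$ be an upper bound on the range of $c^\top x$ over $\mathcal X(u)$, such as its range over $\mathcal P$. Let $x_0$ maximize $B^*(\cdot,u)$; this point does not depend on $c$. Consider the full Newton steps

$$\lambda_j=5\Delta\Big(1+\frac1{15\sqrt n}\Big)^{-j},\qquad x_{j+1}=x_j-\nabla^2\Phi_u(x_j)^{-1}\Big(\frac c{\lambda_j}+\nabla\Phi_u(x_j)\Big).\tag{3}$$

**Theorem 2.** *Suppose that Assumption 1 holds with each $p_u$ uniform, and that $k\ge C(1/100)\sqrt n\log^3(2n)$. Then, for every context:*

1. *The negative logit $k\Phi_u$ is a self-concordant barrier for $\mathcal X(u)$ with parameter $n(k-1)$.*
2. *For every cost vector, the iterates (3) lie in $\operatorname{int}\mathcal X(u)$ and satisfy*
$$0\le c^\top x_j-c^\top x^*(u)\le2n\lambda_j.$$

*Thus, for $0<\epsilon\le1/2$, the optimality gap is at most $\epsilon\Delta$ after $O(\sqrt n\log(n/\epsilon))$ steps.*

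The first statement alone would give about $\sqrt{nk}$ steps per halving of the gap. Inequality (1) removes the dependence on $k$.

Unrolling (3) gives a decision generator that uses only the classifier's maximizer and its first two derivatives. In the terminology of Babier et al. (2018), its guarantee has $\delta=0$, since all outputs are feasible. The constant multiplying $\lambda_j$ is also explicit and the same for all contexts.

## 5. The Number of Decisions That Must Be Averaged

The threshold for (1) is optimal up to its logarithmic factor.

**Theorem 3.** *There is a constant $c_0>0$ such that, for each $n\ge2$, some log-concave density supported on a convex body in $\mathbb R^n$ has the following property. For every $k\le c_0\sqrt n$, the function $\Phi-\frac12\Lambda^*$ is not convex. Hence (1) fails with $\gamma=1/2$.*

In the example, conditioning on the sum lowers the squared norm of each decision by about $n/k$. When this exceeds the natural fluctuation $\sqrt n$, the decisions occupy a part of the feasible set with a different shape.

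This obstruction concerns estimates at every point. Far fewer summands suffice to control the average Hessian.

**Proposition 1.** *For every $\gamma\in(0,1)$ there is a constant $C'(\gamma)$ such that, under Assumption 1, $k\ge C'(\gamma)\log^2(2n)$ implies*

$$\mathbb E_{\bar x\sim\rho_u}\nabla^2\Phi_u(\bar x)\preceq(1+\gamma)\operatorname{Cov}(p_u)^{-1}.$$

## 6. Discussion and Conclusion

For convex feasible sets and uniform data, the exact solution of an ordinary classification problem supports the same iteration bound as the universal barrier. Training needs neither explicit constraints nor labeled infeasible decisions.

**Scope of the guarantees.** The results concern the exact optimizer of the expected loss, with $k$ independent decisions available per context. They do not bound the sample size or network size needed to approximate it. They also do not cover non-convex feasible sets, such as those in the case studies of Babier et al. (2018).

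**Future extensions.** Theorem 3 uses a non-uniform density and rules out only (1). We leave open whether a bounded $k$ already gives self-concordance, and whether the threshold for (1) is smaller for uniform data.

## References

Babier A, Chan TCY, Diamant A, Mahmood R (2018) Learning to optimize contextually constrained problems for real-time decision-generation. arXiv:1805.09293.

Bakry D, Gentil I, Ledoux M (2014) *Analysis and Geometry of Markov Diffusion Operators* (Springer).

Ball K, Barthe F, Naor A (2003) Entropy jumps in the presence of a spectral gap. *Duke Math. J.* 119.

Ball K, Nguyen VH (2012) Entropy jumps for isotropic log-concave random vectors and spectral gap. *Studia Math.* 213.

Bobkov S, Chistyakov G, Götze F (2014) Fisher information and the central limit theorem. *Probab. Theory Related Fields* 159.

Bobkov S, Ledoux M (1997) Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107.

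Borell C (1974) Convex measures on locally convex spaces. *Ark. Mat.* 12.

Brascamp HJ, Lieb EH (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Bubeck S, Eldan R (2019) The entropic barrier: Exponential families, log-concave geometry, and self-concordance. *Math. Oper. Res.* 44.

Chewi S (2023) The entropic barrier is $n$-self-concordant. *Geometric Aspects of Functional Analysis* (Springer).

Fradelizi M (1997) Sections of convex bodies through their centroid. *Arch. Math.* 69.

Grunewald N, Otto F, Villani C, Westdickenberg M (2009) A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.* 45.

Courtade T, Fathi M, Pananjady A (2019) Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* 55.

Gutmann M, Hyvärinen A (2010) Noise-contrastive estimation. *AISTATS*.

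Katsevich A (2025) Saddle point approximation and central limit theorem for densities in high dimensions. Preprint.

Klartag B (2023) Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Menz G, Otto F (2013) Uniform logarithmic Sobolev inequalities for conservative spin systems with super-quadratic single-site potential. *Ann. Probab.* 41.

Nesterov Y (2004) *Introductory Lectures on Convex Optimization* (Kluwer).

Nesterov Y, Nemirovskii A (1994) *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM).

Pafis M (2026) Cramér transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972.

Spokoiny V (2023) Mixed Laplace approximation for marginal posterior and Bayesian inference in error-in-operator model. arXiv:2305.09336.

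Zhang H, Cissé M, Dauphin Y, Lopez-Paz D (2018) mixup: Beyond empirical risk minimization. *ICLR*.

---

# Electronic Companion

## EC.1. Preliminaries

We fix a context and omit it from the notation. The letter $C$ and all $O(\cdot)$ terms denote universal bounds. We use five known facts.

**(F1)** A log-concave probability measure on $\mathbb R^N$ with covariance at most $2I$ satisfies the Poincaré inequality $\operatorname{Var}f\le C\log(2N)\,\mathbb E|\nabla f|^2$ (Klartag 2023).

**(F2)** A density $e^{-U}$ with $\nabla^2U\succ0$ satisfies $\operatorname{Var}f\le\mathbb E\,M[\nabla f]$ for $M=(\nabla^2U)^{-1}$ (Brascamp and Lieb 1976). If an inequality of this form holds for a matrix field $M$, and $M[\nabla f]\le\kappa^2$ almost everywhere, then

$$\mathbb Ee^{q(f-\mathbb Ef)}\le\frac{2+q\kappa}{2-q\kappa}\qquad(0\le q\kappa<2)$$

(Bobkov and Ledoux 1997; Bakry et al. 2014, Section 4.4).

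**(F3)** Let $U$ be smooth, with Hessian between two positive multiples of $I$. Under $e^{-U}$, the generator $\mathcal L=\sum_i\partial_i^2-\nabla U\cdot\nabla$ satisfies, on its domain,

$$\mathbb E[f\mathcal L\varphi]=-\mathbb E\,\nabla f\cdot\nabla\varphi,\qquad \mathbb E(\mathcal L\varphi)^2=\mathbb E\big(\nabla^2U[\nabla\varphi]+\|\nabla^2\varphi\|_{HS}^2\big).$$

The semigroup $e^{t\mathcal L}$ does not increase Lipschitz constants. If the Poincaré constant is at most $\ell$, it contracts centered functions in $L^2$ by $e^{-t/\ell}$ (Bakry et al. 2014).

**(F4)** A log-concave density on $\mathbb R$ with supremum $M$ and variance $v$ has $1/12\le M^2v\le1$, and its value at the mean is at least $M/e$. A centered log-concave density $f$ on $\mathbb R^N$ with covariance $I$ has $f(z)\ge2^{-N}f(0)\ge(2e)^{-N}\sup f$ for $|z|\le1/9$ (Fradelizi 1997; Lovász and Vempala 2007, Section 5).

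**(F5)** If a log-concave probability measure gives mass at least $0.7$ to a centered ball $\mathcal B$, it gives mass at most $2^{-t/2}$ to the complement of $t\mathcal B$ for $t\ge1$ (Borell 1974).

**Regular densities.** Call $p=e^{-V}$ *regular* if $V$ is smooth and strongly convex on $\mathbb R^n$, and each of its derivatives of order at least two is bounded. We assume regularity until the final step of EC.2. It justifies the differentiations under integral signs below. Define

$$P_j=p^{*j},\qquad F_j=-\log P_j,\qquad H_j=\nabla^2F_j.$$

Each $H_j$ lies between two positive multiples of $I$. Moreover, $\Phi(x)=F_k(kx)/k$ up to a constant.

**Conditioning on the sum.** Let $\mu_{j,x}$ be the law of independent $y_1,\dots,y_j\sim p$ conditioned on $\sum_iy_i=x$. It is log-concave and exchangeable. Let $\Sigma_j(x)$ be the covariance of $y_1$ under this law, and write $Y_A=\sum_{i\in A}y_i$.

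Let $|A|=b$. Given $(y_i)_{i\in A}$, the other variables have law $\mu_{j-b,x-Y_A}$. The density of $Y_A$ is proportional to $P_b(z)P_{j-b}(x-z)$. Exchangeability gives

$$\operatorname{Cov}Y_A=\frac{b(j-b)}{j-1}\Sigma_j(x).\tag{EC.1}$$

If $e^{-f(t)}=\int e^{-\psi(t,\omega)}d\omega$, then under the law proportional to $e^{-\psi(0,\cdot)}$,

$$f''(0)=\mathbb E\,\partial_t^2\psi-\operatorname{Var}(\partial_t\psi)\le\mathbb E\,\partial_t^2\psi.\tag{EC.2}$$

Put $g=\partial_hF_{j-b}(x-Y_A)$. Differentiating the identities $P_j=P_b*P_{j-b}$ and $\mathbb EY_A=bx/j$ gives

$$\mathbb Eg=\partial_hF_j(x),\qquad H_j(x)[h]=\mathbb EH_{j-b}(x-Y_A)[h]-\operatorname{Var}g,\qquad \operatorname{Cov}(g,Y_A)=-\frac bjh.\tag{EC.3}$$

**Normalization and parameters.** Our statements are invariant under affine changes of the decision variable. To *normalize at $(j,x)$* means to choose coordinates in which $\Sigma_j(x)=I$. The covariance of $\mu_{j,x}$ on its support is then $\frac j{j-1}I$.

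Set $\ell=\lceil C_0\log(2nk)\rceil$, where $C_0$ is a large universal constant. By (F1), every normalized $\mu_{j,x}$ with $2\le j\le k$ has Poincaré constant at most $\ell$. Define

$$\eta=\ell^{-3/2},\qquad b_0=\lceil26\ell/\eta\rceil,\qquad b_1=\lceil(\ell b_0+3)/\eta\rceil,\qquad a=b_1+\ell b_0+3=O(\ell^5).$$

We assume throughout EC.2 that $\Gamma=k/(\sqrt n\log^3(2n))$ is sufficiently large. The notation $o(1)$ refers to $\Gamma\to\infty$, uniformly in $n$, $p$, and $x$. For matrices, it refers to the operator norm. Since $\ell=O(\log(2n)+\log\Gamma)$ and $\ell=O(\log k)$,

$$\ell\to\infty,\qquad \sqrt n\,\ell^3=o(k),\qquad \ell^q=o(k)\ \text{ for every fixed }q.\tag{EC.4}$$

## EC.2. Proof of the local Cramér theorem (Theorem 1)

### EC.2.1. Stability of conditional covariances

**Lemma EC.1.** *For $2\le j\le k$ and $\Sigma=\Sigma_j(x)$,*

$$\|\Sigma^{-1/2}(\partial_h\Sigma)\Sigma^{-1/2}\|_{HS}^2\le\frac{4\ell}jH_j(x)[h].$$

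*Proof.* Normalize at $(j,x)$. Use the coordinates $z_i=y_i-x/j$ on the fixed subspace $\sum_iz_i=0$. Put

$$W(y)=\sum_iV(y_i),\qquad \bar h=(h/j,\dots,h/j),\qquad s=\nabla W\cdot\bar h.$$

Let $\mathcal L$ be the generator of $\mu_{j,x}$ on this subspace. The spectral gap lets us solve $\mathcal L\varphi=s-\mathbb Es$. Write $v=\nabla\varphi$. The two identities in (F3) give

$$\operatorname{Var}s=-\mathbb E\,\bar h^\top\nabla^2W\,v=\mathbb E\big(\nabla^2W[v]+\|\nabla v\|_{HS}^2\big).$$

By (EC.2),

$$H_j(x)[h]=\mathbb E\nabla^2W[\bar h]-\operatorname{Var}s=\mathbb E\big(\nabla^2W[\bar h+v]+\|\nabla v\|_{HS}^2\big).$$

Convexity of $W$ and the Poincaré inequality yield $\mathbb E|v-\mathbb Ev|^2\le\ell H_j(x)[h]$.

Now take a symmetric $M$ with $\|M\|_{HS}=1$, and let $G=j^{-1}\sum_iM[z_i]$. Since $\mathbb Ez_i=0$,

$$\operatorname{tr}(M\partial_h\Sigma)=-\operatorname{Cov}(G,s)=\mathbb E\nabla G\cdot v=\frac2j\sum_i\mathbb E\,Mz_i\cdot(v_i-\mathbb Ev_i).$$

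We have $\mathbb E|Mz_i|^2=1$, so Cauchy–Schwarz bounds this by $2\sqrt{\ell H_j(x)[h]/j}$. Maximize over $M$. $\square$

The norm in Lemma EC.1 defines the usual Riemannian distance on positive definite matrices. If $\operatorname{dist}(M,M')=t$, then $e^{-t}M\preceq M'\preceq e^tM$.

**Lemma EC.2.** *Let $1\le b\le a$ and $k/4\le j-b<j\le k$. Normalize at $(j,x)$. For $|A|=b$, put $X=x-Y_A$ and $Z=\|\Sigma_{j-b}(X)^{-1}\|_{op}$. Then*

$$\Sigma_{j-b}(\mathbb EX)\succeq I/4,\qquad \mathbb EZ^2\le48,\qquad \mathbb E\big[Z\mathbf 1_{\{Z>12\}}\big]\le e^{-\ell}.$$

*Proof.* Write $j'=j-b$, $\bar\Sigma=\Sigma_{j'}(\mathbb EX)$, and $\kappa=2\sqrt{\ell/j'}$. Let $\xi=\operatorname{dist}(\Sigma_{j'}(X),\bar\Sigma)$. Integrate Lemma EC.1 along the segment from $\mathbb EX$ to $X$ and apply Cauchy–Schwarz:

$$\xi^2\le\kappa^2\big(\nabla F_{j'}(X)-\nabla F_{j'}(\mathbb EX)\big)\cdot(X-\mathbb EX).$$

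By the last identity in (EC.3), this inner product has expectation exactly $nb/j$. Hence

$$\mathbb E\xi^2=O(n\ell b/k^2)=o(1),$$

and we may assume $\mathbb E\xi\le1/4$.

The potential of the law of $X$ has Hessian at least $H_{j'}$. Lemma EC.1 gives $H_{j'}^{-1}[\nabla\xi]\le\kappa^2$ almost everywhere. By (F2),

$$\mathbb Ee^{(\xi-1/4)/\kappa}\le3.$$

Since $\kappa\le1/4$, Jensen's inequality gives $\mathbb Ee^\xi\le2$ and $\mathbb Ee^{2\xi}\le3$. The law of total covariance and (EC.1) now imply

$$I=\mathbb E\Sigma_{j'}(X)+\frac b{j'(j-1)}I\preceq2\bar\Sigma+\frac12I.$$

Thus $\bar\Sigma\succeq I/4$ and $Z\le4e^\xi$, which proves the first two claims. If $Z>12$, then $\xi>1$. Therefore

$$\mathbb E\big[Z\mathbf 1_{\{Z>12\}}\big]\le4e\,\mathbb Ee^{(\xi-1)/\kappa}\le12e\cdot e^{-3/(4\kappa)}\le e^{-\ell},$$

because $\kappa=o(1/\ell)$ by (EC.4). $\square$

### EC.2.2. An upper bound on the Hessian

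For $d\le j$, let $L(d,j)$ be the least number such that

$$\mathbb E_{\mu_{j,x}}H_d(y_1+\dots+y_d)\preceq L(d,j)\,\Sigma_j(x)^{-1}\qquad\text{for all }x.$$

We first give a crude bound that does not depend on the smoothness of $p$.

**Lemma EC.3.** *For $4\le j\le k$, we have $L(3,j)\le C(nk)^2$.*

*Proof.* Consider regular densities $q_1,q_2,q_3$ on $\mathbb R$ with convolution $Q$. We claim that

$$-(\log Q)''(z)\le C\sup_{t_1+t_2+t_3=z}\frac{q_1(t_1)q_2(t_2)q_3(t_3)}{Q(z)}.\tag{EC.5}$$

Both sides are unchanged by a common exponential tilt followed by renormalization. We may therefore assume that the three means add up to $z$. Order the suprema of the densities as $M_1\le M_2\le M_3$. Unimodality gives $\|q_i'\|_1=2M_i$, so

$$|Q'|\le2M_1M_2,\qquad |Q''|\le4M_1M_2M_3.$$

By (F4), $Q$ has variance at most $3/M_1^2$, and hence $Q(z)\ge M_1/(6e)$. It follows that

$$-(\log Q)''(z)\le(24e+4)\,M_1M_2M_3/Q(z).$$

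Evaluating each $q_i$ at its mean and using (F4) proves (EC.5).

Now normalize at $(j,x)$ and let $|h|=1$. Consider the plane

$$\Pi=\{(t_1h,t_2h,t_3h,0,\dots,0):t_1+t_2+t_3=0\}.$$

Let $f$ be the centered density of $\mu_{j,x}$, in dimension $N=n(j-1)$. Fixing the components of $y_1,y_2,y_3$ orthogonal to $h$ expresses $t\mapsto P_3(z+th)$ as a mixture of one-dimensional triple convolutions. Up to a constant, the ratio in (EC.5) is the conditional density of $f$ on a translate of $\Pi$. Thus (EC.2) and (EC.5) give

$$\mathbb EH_3(y_1+y_2+y_3)[h]\le C\int_{\Pi^\perp}\sup_{w+\Pi}f\ dw.$$

By (F4) and log-concavity, for every $y$ and every $|z|\le1/9$,

$$f\big((1-1/N)y+z/N\big)\ge f(y)/(2e).$$

Choose $y$ to maximize $f$ on $w+\Pi$, and integrate over $z\in\Pi$ with $|z|\le1/9$. If $\bar f$ denotes the marginal of $f$ on $\Pi^\perp$, we obtain

$$\sup_{w+\Pi}f\le CN^2\bar f\big((1-1/N)w\big).$$

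The integral of the right side over $w$ is at most $CeN^2$. $\square$

The next lemma improves any such bound by adding a group of summands.

**Lemma EC.4.** *If $1\le b\le a$, $k/4\le j-b<j\le k$, and $1\le d\le j-b$, then*

$$L(b+d,j)\le\frac1b+\frac{13\ell}b\,L(d,j-b).$$

*Proof.* Normalize at $(j,x)$ and let $|h|=1$. Let $\nu$ be the law of $y_1$. Choose disjoint index sets $A$ and $D$ of sizes $b$ and $d$.

*A variational bound.* For a smooth, compactly supported vector field $w$ on $\mathbb R^n$, define the residual $r=h-\sum_{i\in A}w(y_i)$. For small $t$, a change of variables gives

$$P_{b+d}(z+th)=\int P_d(z-Y_A+tr)\prod_{i\in A}p\big(y_i+tw(y_i)\big)\det\big(I+t\nabla w(y_i)\big)\,dy_i.$$

Apply (EC.2), then average over $z=Y_{A\cup D}$ under $\mu_{j,x}$. Since $\operatorname{tr}((\nabla w)^2)\le\|\nabla w\|_{HS}^2$,

$$\mathbb EH_{b+d}(Y_{A\cup D})[h]\le b\,\mathbb E_\nu\big(\nabla^2V[w]+\|\nabla w\|_{HS}^2\big)+\mathbb EH_d(Y_D)[r].\tag{EC.6}$$

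The matrices $\nabla^2V$ and $H_d$ are bounded. By density, (EC.6) holds for all $w$ in the Sobolev space $H^1(\nu)$.

*Choice of the field.* The potential of $\nu$ is $U=V+F_{j-1}(x-\cdot)$ up to a constant, so $\nabla^2U\succeq\nabla^2V$. Let $\mathcal L$ be its generator, and define

$$f(y)=h\cdot(y-x/j),\qquad \varphi=\int_0^{\ell^2}e^{t\mathcal L}f\,dt,\qquad v=\nabla\varphi.$$

By (F3), $|v|\le\ell^2$. The function $-\mathcal L\varphi=f-e^{\ell^2\mathcal L}f$ has $L^2$ norm at most one by the spectral theorem. Hence

$$\mathbb E_\nu\big(\nabla^2V[v]+\|\nabla v\|_{HS}^2\big)\le1.$$

Also, $\mathbb E_\nu v=\mathbb E_\nu[(y-x/j)(-\mathcal L\varphi)]$. Since $\nu$ has covariance $I$,

$$|\mathbb E_\nu v-h|\le\|e^{\ell^2\mathcal L}f\|_2\le e^{-\ell}.$$

Take $w=v/b$. The first term on the right of (EC.6) is at most $1/b$. Moreover, $|r|\le1+\ell^2$, and the Poincaré inequality for $\mu_{j,x}$ gives

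$$\mathbb E|r|^2\le\ell/b+e^{-2\ell}.$$

*The residual.* Condition on $(y_i)_{i\in A}$. This fixes $r$, and the remaining variables have law $\mu_{j-b,x-Y_A}$. With $Z$ as in Lemma EC.2,

$$\mathbb EH_d(Y_D)[r]\le L(d,j-b)\,\mathbb E\big[Z|r|^2\big].$$

That lemma gives

$$\mathbb E\big[Z|r|^2\big]\le12(\ell/b+e^{-2\ell})+(1+\ell^2)^2e^{-\ell}\le13\ell/b,$$

where the last step uses $b\le k$ and the choice of $C_0$. $\square$

**Proposition EC.1.** *For $k/3\le j\le k$ and $a/\eta\le d\le j$,*

$$L(a,j)\le\frac{1+4\eta}a,\qquad L(d,j)\le\frac{1+6\eta}d.$$

*In particular, $H_j(x)\preceq(1+6\eta)\Sigma_j(x)^{-1}/j$ for every $x$.*

*Proof.* Begin with Lemma EC.3 at level $j-b_1-\ell b_0\ge k/4$. Apply Lemma EC.4 with $b=b_0$ a total of $\ell$ times. Since $13\ell/b_0\le1/2$,

$$L(3+\ell b_0,\,j-b_1)\le2/b_0+2^{-\ell}C(nk)^2\le3/b_0.$$

Apply it once more with $b=b_1$. Since $a\le(1+\eta)b_1$,

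$$L(a,j)\le\frac{1+39\ell/b_0}{b_1}\le\frac{1+4\eta}a.$$

For the second bound, choose $q=\lfloor d/a\rfloor$ disjoint groups of size $a$ among the first $d$ summands. In the integral for $P_d(z+th)$, shift each group sum by $th/q$. Applying (EC.2) and averaging gives

$$L(d,j)\le\frac{L(a,j)}q\le\frac{1+4\eta}{d-a}\le\frac{1+6\eta}d,$$

using $\eta\le1/6$. The choice $d=j$ is allowed by (EC.4). $\square$

### EC.2.3. Identifying the Hessian

**Proposition EC.2.** *After normalization at $(k,x)$, we have $kH_k(x)=I+o(1)$.*

*Proof.* Let $|h|=1$ and $|A|=a$. Put

$$X=x-Y_A,\qquad g=\partial_hF_{k-a}(X),\qquad s=\partial_hF_a(Y_A)-g,\qquad T=h\cdot(Y_A-\mathbb EY_A).$$

Integration by parts under the law of $Y_A$ gives $\mathbb E[sf(Y_A)]=\mathbb E\partial_hf(Y_A)$. In particular,

$$\mathbb Es=0,\qquad \mathbb E[sT]=1,\qquad \mathbb E[sg]=-\mathbb EH_{k-a}(X)[h].$$

The same identity and Proposition EC.1 give

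$$\mathbb Es^2=\mathbb EH_a(Y_A)[h]+\mathbb EH_{k-a}(X)[h]\le\frac{1+4\eta}a+\frac2k\le\frac{1+5\eta}a.$$

By (EC.1), $\mathbb ET^2\le a$. Consequently $\mathbb E(s-T/a)^2\le5\eta/a$.

Proposition EC.1 also gives $\|H_{k-a}(X)\|_{op}\le2Z/k$, with $Z$ as in Lemma EC.2. Regard $g$ as a function of $(y_i)_{i\in A}$. The Poincaré inequality yields

$$\operatorname{Var}g\le\ell a\,\mathbb E|H_{k-a}(X)h|^2=O(\ell a/k^2)=o(1/k).$$

By (EC.3), $\mathbb E[gT]=-a/k$. Therefore

$$\Big|\mathbb EH_{k-a}(X)[h]-\frac1k\Big|=|\operatorname{Cov}(g,s-T/a)|=O\big(\sqrt{\eta\ell}/k\big)=o(1/k).$$

Subtracting $\operatorname{Var}g$, as in (EC.3), completes the proof. $\square$

**Proposition EC.3.** *After normalization at $(k,x)$, we have $\nabla^2\Lambda^*(x/k)=I+o(1)$.*

*Proof.* Translate so that $x=0$. The law $\nu$ of $y_1$ is then centered with covariance $I$. Write $\mathcal B_t$ for the centered ball of radius $t$, and put $R=\ell\sqrt n$.

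Lemma EC.2 with $b=1$ gives $\Sigma_{k-1}(0)\succeq I/4$. Fix $y\in\mathcal B_R$ and follow the curve $t\mapsto\Sigma_{k-1}(-ty)$ for $0\le t\le1$. While this matrix is at least $I/8$, Lemma EC.1 and Proposition EC.1 bound its Riemannian speed by $O(\sqrt\ell R/k)=o(1)$. It therefore remains at least $I/8$ throughout. Thus

$$H_{k-1}(-y)\preceq(16/k)I\qquad(y\in\mathcal B_R).$$

Define

$$\theta=\nabla F_{k-1}(0),\qquad G(y)=F_{k-1}(-y)+\theta\cdot y.$$

The tilted law $p_\theta\propto e^{\theta\cdot y}p(y)$ is proportional to $e^G\nu$. Since $\nabla G(0)=0$, the function $G$ is Lipschitz on $\mathcal B_R$ with constant $16R/k=o(\ell^{-1/2})$. Extend this restriction to a function $\tilde G$ on $\mathbb R^n$ with the same Lipschitz constant. By (F2) and Jensen's inequality,

$$\mathbb E_\nu\big(e^{\tilde G-\mathbb E_\nu\tilde G}-1\big)^2=o(1).$$

Markov's inequality gives $\nu(\mathcal B_R)\ge1-\ell^{-2}$. Hence $p_\theta(\cdot\mid\mathcal B_R)$ is within $o(1)$ of $\nu$ in total variation. Since $\nu(\mathcal B_{3\sqrt n})\ge8/9$, we obtain $p_\theta(\mathcal B_{3\sqrt n}\mid\mathcal B_R)\ge0.8$.

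We next show that $p_\theta(\mathcal B_R)=1-o(1)$. Fix $\alpha\in(0,0.1]$ and suppose that $p_\theta(\mathcal B_R)<1-\alpha$. By continuity, there is $R'>R$ with $p_\theta(\mathcal B_R\mid\mathcal B_{R'})=1-\alpha$. The log-concave law $p_\theta(\cdot\mid\mathcal B_{R'})$ gives mass at least $0.72$ to $\mathcal B_{3\sqrt n}$. Then (F5) implies $\alpha\le2^{-\ell/6}$, which is false for large $\Gamma$.

Thus $p_\theta$ and $\nu$ are within $o(1)$ in total variation, and so are all their one-dimensional marginals. Standardized log-concave laws on $\mathbb R$ form a weakly compact set, and weak convergence of log-concave laws implies convergence of moments. It follows that $p_\theta$ has mean $m$ with $|m|=o(1)$ and covariance $I+o(1)$.

Hence $\nabla^2\Lambda^*(m)=I+o(1)$. Self-concordance of $\Lambda^*$ transfers this estimate from $m$ to $0$. $\square$

### EC.2.4. The third derivative

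**Proposition EC.4.** *After normalization at $(k,x)$, we have $\partial_h^3F_k(x)=o(k^{-3/2})$ uniformly over $|h|=1$.*

*Proof.* Tilting $p$ changes each $F_j$ by an affine function and does not change $\mu_{j,x}$. We may therefore assume $\nabla F_k(x)=0$.

Split the summands into groups of sizes $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$, with sums $X_1$ and $X_2$. Put

$$g_i=\partial_hF_{k_i}(X_i),\qquad A_i=H_{k_i}(X_i)[h].$$

By (EC.3), $\mathbb Eg_i=0$ and $\mathbb Eg_i^2=\mathbb EA_i-H_k(x)[h]$. Distributing derivatives between the factors of $P_k=P_{k_1}*P_{k_2}$ gives $\mathbb E[g_1g_2]=-H_k(x)[h]$ and

$$\partial_h^3F_k(x)=\mathbb E\big[g_1(g_2^2-A_2)\big]=\mathbb E\big[g_2(g_1^2-A_1)\big].$$

Adding the last two expressions,

$$2\,\partial_h^3F_k(x)=\mathbb E\big[g_1g_2(g_1+g_2)\big]-\operatorname{Cov}(g_1,A_2)-\operatorname{Cov}(g_2,A_1).\tag{EC.7}$$

Proposition EC.1 gives $\mathbb EA_i\le(2+o(1))/k$. Together with Proposition EC.2, this yields

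$$\mathbb Eg_i^2=O(1/k),\qquad \mathbb E(g_1+g_2)^2=\mathbb EA_1+\mathbb EA_2-4H_k(x)[h]=o(1/k).$$

Let $\zeta_i=\Sigma_{k_i}(X_i)^{-1}[h]$. Proposition EC.2 also applies with $k_i$ in place of $k$. It shows that $A_i=(1+o(1))\zeta_i/k_i$ uniformly in $X_i$, so $\mathbb E\zeta_i=O(1)$. By Lemma EC.1 and (F2),

$$\operatorname{Var}\zeta_i\le\frac{4\ell}{k_i}\,\mathbb E\zeta_i^2.$$

Thus $\operatorname{Var}\zeta_i=o(1)$. It follows that $\|A_i\|_2=O(1/k)$ and $\operatorname{Var}A_i=o(1/k^2)$.

Applying (F2) to $g_i^2$ gives

$$\|g_i\|_4^4\le(\mathbb Eg_i^2)^2+4\,\mathbb E[g_i^2A_i]\le(\mathbb Eg_i^2)^2+4\|g_i\|_4^2\|A_i\|_2,$$

so $\|g_i\|_4^2=O(1/k)$. By Hölder's inequality, each term on the right of (EC.7) is $o(k^{-3/2})$. $\square$

### EC.2.5. Removing regularity

**Proof of Theorem 1.** We have $\nabla^2\Phi(x)=kH_k(kx)$. Propositions EC.2–EC.4 therefore prove (1) and (2) for all regular densities, with a threshold $C(\gamma)$ that does not depend on the density.

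Let $p$ satisfy Assumption 1, and let $\phi_s$ be the Gaussian density with covariance $sI$. The probability densities

$$p_s(y)\propto(p*\phi_s)(y)\,e^{-s|y|^2/2}$$

are regular. Indeed, $p*\phi_s$ is log-concave, and its logarithm is a quadratic plus the log-Laplace transform of a compactly supported measure.

As $s\to0$, we have $p_s\to p$ in $L^1$. A log-concave density is bounded and has bounded variation, so $\|p_s\|_\infty$ and $\|\nabla p_s\|_1$ stay bounded. We may assume $k\ge5$. Placing derivatives on distinct factors bounds all derivatives of $p_s^{*k}$ through order four, uniformly in $s$. Since $p_s^{*k}\to p^{*k}$ uniformly, the limit is $C^3$ and the convergence holds locally in $C^3$.

The continuous function $p^{*k}$ is positive exactly on $k\operatorname{int}\mathcal X$. Hence $\Phi$ is $C^3$ on $\operatorname{int}\mathcal X$ and diverges at the boundary. The learned barriers of $p_s$ converge to it locally in $C^3$.

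Finally, the log-Laplace transforms of $p_s$ converge locally uniformly, with their derivatives, to that of $p$. The gradient of the limit is a diffeomorphism from $\mathbb R^n$ onto $\operatorname{int}\mathcal X$. The Hessians of the Cramér transforms therefore converge at each interior point, and (1) and (2) pass to the limit. $\square$

## EC.3. Proofs of the remaining results

**Proof of Theorem 2.** For uniform $p$, the density $\rho(x)$ is proportional to the volume of the section of $\mathcal X^k$ on which $\sum_iy_i=kx$. These sections are parallel and have dimension $n(k-1)$. By the Brunn–Minkowski inequality, $\rho^{1/(n(k-1))}$ is concave on $\mathcal X$. This is the parameter bound for $k\Phi$, and Theorem 1 completes the first statement.

In particular, $\nabla\Phi\nabla\Phi^\top\preceq n\nabla^2\Phi$, so $e^{-\Phi/n}$ is concave. Its tangent inequality gives

$$\nabla\Phi(x)\cdot(z-x)\le n\qquad(z\in\mathcal X).\tag{EC.8}$$

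The rest adapts the standard path-following argument. Let $\|h\|_x^2=\nabla^2\Lambda^*(x)[h]$, with dual norm $\|\cdot\|_x^*$. By self-concordance (Nesterov 2004, Section 4.1), $t=\|y-x\|_x<1$ implies $y\in\operatorname{int}\mathcal X$ and

$$(1-t)^2\nabla^2\Lambda^*(x)\preceq\nabla^2\Lambda^*(y)\preceq(1-t)^{-2}\nabla^2\Lambda^*(x).\tag{EC.9}$$

Hence $\|c\|_x^*\le\Delta/2$. By (1), also $\|\nabla\Phi(x)\|_x^*\le\sqrt{1.01n}$.

We prove by induction that

$$\|c/\lambda_j+\nabla\Phi(x_j)\|_{x_j}^*\le0.1.\tag{EC.10}$$

This holds for $j=0$ because $\nabla\Phi(x_0)=0$. If it holds for $j$, the step $d=x_{j+1}-x_j$ has $\|d\|_{x_j}\le0.102$, so $x_{j+1}$ is interior. Moreover,

$$c/\lambda_j+\nabla\Phi(x_{j+1})=\int_0^1\big(\nabla^2\Phi(x_j+td)-\nabla^2\Phi(x_j)\big)d\ dt.$$

By (1) and (EC.9), the integrated matrix lies between $\pm0.14\,\nabla^2\Lambda^*(x_j)$. The dual norm of this vector at $x_{j+1}$ is thus at most $0.14\cdot0.102/0.898<0.02$. With $\beta=1/(15\sqrt n)$, updating $\lambda_j$ raises this norm to at most

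$$0.02(1+\beta)+\beta\sqrt{1.01n}<0.1.$$

This proves (EC.10).

Let $z_j$ minimize $c^\top x/\lambda_j+\Phi(x)$. By (EC.8), $c^\top z_j-c^\top x^*\le n\lambda_j$. Put $t=\|z_j-x_j\|_{x_j}$. Theorem 4.1.7 of Nesterov (2004), together with (1) and (EC.10), gives

$$0.99\,\frac{t^2}{1+t}\le\big(\nabla\Phi(z_j)-\nabla\Phi(x_j)\big)\cdot(z_j-x_j)\le0.1\,t.$$

So $t\le0.12$, and $c^\top(x_j-z_j)\le0.12(0.1+\sqrt{1.01n})\lambda_j\le n\lambda_j$. Adding the two bounds proves the theorem. $\square$

**Proof of Theorem 3.** Put $m=n-1$ and consider

$$p(t,y)\propto e^{-|y|^2/2}\quad\text{on}\quad\mathcal X=\{(t,y)\in\mathbb R\times\mathbb R^m:|t|+|y|^2\le m\}.$$

Let $s=(m-\chi_m^2)_+$. Then $\mathbb Es\ge\sqrt m/C$ and $\mathbb Es^3\le Cm^{3/2}$. The variance of $t$ under $p$ is therefore

$$\sigma^2=\frac{\mathbb Es^3}{3\,\mathbb Es}\le Cm.$$

By symmetry, the second derivative of $\Lambda^*$ at the origin in the $t$ direction is $\sigma^{-2}$. Self-concordance gives, for $t\ge0$,

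$$\Lambda^*(t,0)-\Lambda^*(0)\ge\frac t\sigma-\log\Big(1+\frac t\sigma\Big)\ge\frac14\min\Big\{\frac t\sigma,\frac{t^2}{\sigma^2}\Big\}.\tag{EC.11}$$

We may assume $k\le m/32$. Under $\mu_{k,0}$, the vector $\mathbf y=(y_1,\dots,y_k)$ lies in a subspace of dimension $m(k-1)$. Its density is a standard Gaussian density times an even log-concave function. By the Brascamp–Lieb inequality, its Poincaré constant is at most one. Hence

$$\mathbb E|\mathbf y|^2\le m(k-1),\qquad \operatorname{Var}|\mathbf y|^2\le4mk.$$

Put $s_i=m-|y_i|^2$. Chebyshev's inequality shows that $\sum_is_i\ge m/2$ with probability at least $1/2$.

Let $Q_{\mathbf y}$ be the density of a sum of independent uniform variables on $[-s_i,s_i]$. On the event above, its variance is at least $m^2/(12k)$. For $\tau=m/(32\sqrt k)$, (F4) then gives $Q_{\mathbf y}(\tau)\ge Q_{\mathbf y}(0)/2$. Therefore

$$\frac{P_k(\tau,0)}{P_k(0,0)}=\mathbb E_{\mu_{k,0}}\frac{Q_{\mathbf y}(\tau)}{Q_{\mathbf y}(0)}\ge\frac14.$$

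Suppose that $\Phi-\frac12\Lambda^*$ is convex. It is even, so it is minimized at the origin. Evaluate it at $(\tau/k,0)$ and use (EC.11):

$$\log4\ge\frac k2\big(\Lambda^*(\tau/k,0)-\Lambda^*(0)\big)\ge\frac1C\min\Big\{\sqrt{\frac mk},\ \frac m{k^2}\Big\}.$$

This is impossible when $k\le c_0\sqrt n$ and $c_0$ is sufficiently small. $\square$

**Proof of Proposition 1.** First let $p$ be regular with covariance $I$. Keep the definitions of $\ell,b_0,b_1,a$, but now take $\eta=\gamma/6$. Define

$$L(d)=\|\mathbb EH_d(y_1+\dots+y_d)\|_{op}$$

for independent, unconditioned summands.

The proof of Lemma EC.3, applied to the product density on $\mathbb R^{3n}$, gives $L(3)\le Cn^2$. In the proof of Lemma EC.4, take $\nu=p$ and $U=V$. The residual $r$ is now independent of $Y_D$, so Lemma EC.2 is not needed. For $b+d\le k$, we obtain

$$L(b+d)\le\frac1b+\frac{13\ell}bL(d).$$

The iteration and grouping in Proposition EC.1 then give $L(k)\le(1+6\eta)/k$ whenever $k\ge a/\eta$. Since $a/\eta=O(\ell^2/\gamma^3)$, this condition holds for $k\ge C'(\gamma)\log^2(2n)$.

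The general case follows from the approximation in EC.2.5 and Fatou's lemma. $\square$
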